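# LEGENDRE DUALITY FOR SUBLEVEL SETS AND MINIMAX VALUES OF NONCONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland's duality theorem pairs the critical values of a smooth nonconvex problem with those of a dual problem, whose objective is a multivalued Legendre transform. We extend this duality to the homology of sublevel sets, with coefficients in a field. We treat smooth functions on $\mathbb R^N$ with proper gradient, and a corresponding class on Hilbert space with finitely many dual variables. The primal groups and those defined by the minimax branches of the dual satisfy rank inequalities in both directions, after a shift of degree, unless the remaining branches form a ladder of increasing indices over a single multiplier. In $\mathbb R^N$, the duality is therefore exact when the Hessian has the same index wherever it is invertible, however many branches there are. When the branches stay within $\delta$ of each other, it holds with error $\delta$ in every dimension. The ladder bounds for minimax values are attained.

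**Introduction.** Let $f$ be a smooth function on $\mathbb R^n\times\mathbb R^m$ and $A:\mathbb R^n\to\mathbb R^m$ a linear map. Ekeland [11, Thm. 3.2 and Prop. 3.5] matches the solutions of the problems

$$(\mathcal P)\quad \operatorname*{ext}_x f(x,Ax),\qquad\qquad(\mathcal P^*)\quad \operatorname*{ext}_q \mathcal Lf(-A^*q,q),$$

and shows that their values are opposite. His theorem does not say whether a value is a minimum or a mountain pass level, nor whether there is a solution at all. Such questions are usually answered by studying sublevel sets. But the Legendre transform $\mathcal Lf$ is multivalued, so it is not clear what the sublevel sets of the dual should be. Answers are known when the dual is an ordinary function, as for differences of convex functions. Replacing $\mathcal Lf$ by the Fenchel conjugate gives estimates for the minimum, but for functions of saddle type that conjugate is identically $+\infty$.

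We deal here with the multivalued case, assuming that the gradient of $f$ is proper. Certain continuous branches of $\mathcal Lf$ are singled out by a minimax procedure, and they define homology groups for the dual problem. Theorem 3.1 compares these groups with the primal ones. A discrepancy which persists over an interval of levels must be visible over a single multiplier $q$, as a ladder formed by the other branches. This gives an exact duality for a class of multivalued transforms (Corollary 3.5), and an estimate independent of the dimension when the sets $\mathcal Lf(p)$ have bounded diameter (Theorem 3.6).

Section 1 is devoted to sublevel sets and § 2 to the branches of the Legendre transform. The duality theorems are proved in § 3. In § 4 we apply them to sums of functions, which show that the ladder bounds are sharp, and to a variational problem with finitely many constraints. Earlier work is discussed in § 5.

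**1. Sublevel sets.** Homology is singular homology with coefficients in a fixed field $\mathbb K$. For a continuous function $g$ on a real Hilbert space $Y$, we set

$$H_i(g,t)=H_i(Y,\{g<t\}).\tag{1.1}$$

For $s\le t$, inclusion induces a *transition map* $H_i(g,s)\to H_i(g,t)$. Its rank, finite or $\infty$, is denoted by $\rho_i(g;s,t)$. Since chains have compact support, every class comes from a lower level and vanishes at some higher level. For the same reason, a class of level $s$ which vanishes at $t>s$ already vanishes slightly below $t$.

The *minimax values* of $g$ are the numbers

$$\gamma_{i,l}(g)=\sup\{t\mid \rho_i(g;s,t)\ge l\ \text{ for all } s\le t\}\in[-\infty,+\infty],\qquad l\ge1.\tag{1.2}$$

For instance, $\gamma_{0,1}(g)=\inf g$, and the $\gamma_{1,l}(g)$ are mountain pass levels between valleys of infinite depth.

We shall use two classical facts (see [9], [1]).

(M1) Let $g$ have a locally Lipschitz gradient and satisfy the Palais–Smale condition. If $[s,t]$ contains no critical value, the transition maps from $s$ to $t$ are isomorphisms. Hence finite minimax values are critical values, and $H_*(g,t)=0$ when $t$ exceeds all critical values.

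(M2) Let $g$ be a $C^\infty$ Morse function on $\mathbb R^N$ with proper gradient. Its Morse complex $C$ has the critical points as a finite basis, graded by the index, and the boundary strictly lowers the value of $g$. If $C^t$ is spanned by the critical points with $g<t$, then $H_i(g,t)\cong H_i(C/C^t)$, compatibly with transitions. For a sum of such functions in separate variables, one may take the tensor product of their complexes.

From now on $X$ is a real Hilbert space, identified with its dual.

DEFINITION 1.1. A $C^1$ function $f:X\to\mathbb R$ is *admissible* if $f'$ is locally Lipschitz and proper, and $|f'(w)|\to\infty$ as $|w|\to\infty$.

Thus a smooth function on $\mathbb R^N$ is admissible exactly when its gradient is proper. We write

$$f_p(w)=f(w)-p\cdot w,\qquad \mathcal Lf(p)=\{-f_p(w)\mid f'(w)=p\}.\tag{1.3}$$

By properness, each $f_p$ satisfies the Palais–Smale condition and $\mathcal Lf(p)$ is compact. Moreover, an open set containing $\mathcal Lf(p_0)$ contains $\mathcal Lf(p)$ for all $p$ near $p_0$.

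If $u$ is a continuous function, a family of classes $\beta(p)\in H_i(f_p,u(p))$ will be called *continuous* if, locally in $p$, it is represented by one fixed chain. Two continuous families which agree at a point agree nearby, so these families are the sections of a sheaf.

LEMMA 1.2. *Let $f$ be admissible, $p_0\in X$ and $\varepsilon>0$. For $p$ in some ball $U$ about $p_0$, there are homeomorphisms $h_p$ of $X$, with $h_{p_0}=\mathrm{Id}$ and $h_p(w)$ jointly continuous, such that*

$$|f_p\circ h_p-f_{p_0}|\le\varepsilon\quad\text{on }X.\tag{1.4}$$

*Thus $h_p$ and $h_p^{-1}$ induce maps*

$$H_i(f_{p_0},t)\to H_i(f_p,t+\varepsilon),\qquad H_i(f_p,t)\to H_i(f_{p_0},t+\varepsilon),\tag{1.5}$$

*whose composites in either order are transition maps. For each $\beta\in H_i(f_{p_0},t)$, the family $(h_p)_*\beta$ is continuous on $U$.*

*Proof.* Choose $R>0$ with $|f'(w)|\ge|p_0|+2$ for $|w|\ge R$. Let $\chi:X\to[0,1]$ be a Lipschitz function equal to $1$ for $|w|\le 2R$ and to $0$ for $|w|\ge3R$. For $v=p-p_0$ with $|v|<1$, set $p(\tau)=p_0+\tau v$ and consider

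$$\frac{dw}{d\tau}=(1-\chi(w))\,(v\cdot w)\,\frac{f'(w)-p(\tau)}{|f'(w)-p(\tau)|^2},\qquad0\le\tau\le1.$$

The right-hand side, taken to be zero where $\chi=1$, is locally Lipschitz and has norm at most $|w|$. Its time-one map $h_p$ is therefore a homeomorphism, jointly continuous in $(p,w)$. Along a solution,

$$\frac d{d\tau}f_{p(\tau)}(w)=-\chi(w)\,v\cdot w.$$

This gives (1.4) as soon as $3R|v|\le\varepsilon$.

Let the chain $z$ represent $\beta$, and let $p_1\in U$. For $p$ near $p_1$, the homotopy $h_{p_1+\tau(p-p_1)}$ keeps the compact support of $\partial z$ inside $\{f_p<t+\varepsilon\}$. So $(h_p)_*\beta$ is represented by the fixed chain $h_{p_1}z$. □

**2. Branches of the Legendre transform.** Let $f$ be admissible. We denote by $M_i$ the vector space of all families

$$\alpha(p,t)\in H_i(f_p,t),\qquad(p,t)\in X\times\mathbb R,$$

which are continuous in $p$ and compatible with transitions. For $\alpha\in M_i$, set

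$$c_\alpha(p)=\sup\{t\mid\alpha(p,t)\ne0\},\tag{2.1}$$

with $c_0=-\infty$. Then $\alpha(p,t)=0$ if and only if $c_\alpha(p)<t$.

PROPOSITION 2.1. *If $t$ is smaller than all critical values of $f_p$, evaluation is an isomorphism $M_i\to H_i(f_p,t)$. For $\alpha\ne0$, the function $c_\alpha$ is finite and continuous, and*

$$-c_\alpha(p)\in\mathcal Lf(p)\quad\text{for all }p.\tag{2.2}$$

*Proof.* In Lemma 1.2, shrink $U$ so that the critical values of the $f_p$, $p\in U$, have a common lower bound. For $t$ far below this bound, the composites of the maps (1.5) are isomorphisms by (M1), and hence so are the maps themselves. By the last assertion of the lemma, the groups $\varprojlim_{t\to-\infty}H_i(f_p,t)$ form a locally constant sheaf on $X$. This sheaf is constant, since $X$ is simply connected, and $M_i$ is its space of sections. This proves the first assertion.

Next, we have

$$(h_p)_*\alpha(p_0,t)=\alpha(p,t+\varepsilon),\qquad (h_p^{-1})_*\alpha(p,t)=\alpha(p_0,t+\varepsilon).\tag{2.3}$$

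Indeed, for very negative $t$, both sides of the first identity are sections of a constant sheaf on $U$ which agree at $p_0$. Transition gives that identity for all $t$, and applying $h_p^{-1}$ gives the second.

For $\alpha\neq0$, the number $c_\alpha(p)$ is finite by the first assertion and the eventual vanishing of classes. It is a critical value of $f_p$ by (M1). By (2.3), $|c_\alpha(p)-c_\alpha(p_0)|\le\varepsilon$ on $U$. □

We call the $-c_\alpha$ the *minimax branches* of $\mathcal Lf$. We say that $f$ is *of type $k$* if $\dim M_k=1$ and $M_i=0$ for $i\ne k$. There is then a single minimax branch, which we denote by $-c$. Here is a convenient criterion.

PROPOSITION 2.2. *Let $X=X_+\oplus X_-$ be an orthogonal splitting with $\dim X_-=k$. Suppose that $f$ is admissible and bounded on bounded sets, and that*

$$f'(w)\cdot(w_+-w_-)\ge1\tag{2.4}$$

*outside some closed ball centered at $0$. Then $f$ is of type $k$.*

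*Proof.* Take $t$ below the infimum of $f$ on the ball. Then $t$ is below all critical values, and by (2.4) the set $\{f<t\}$ does not meet $X_+$. Outside the ball, $f$ decreases at rate at least $1$ along the flow $e^{-\tau}w_++e^\tau w_-$. For $\tau\ge0$ this flow preserves both $\{f<t\}$ and $X\setminus X_+$, and it eventually carries each compact subset of the second set into the first. Hence $H_*(f,t)\cong H_*(X,X\setminus X_+)$, which is $\mathbb K$ in degree $k$ and zero otherwise. □

We return to an arbitrary admissible $f$ and fix an integer $k\ge0$. When $f$ is of type $k$, we always use that integer. The part of the homology which $M_k$ does not account for is

$$T_i(p,t)=H_i(f_p,t)\quad(i\ne k),\qquad T_k(p,t)=H_k(f_p,t)/\{\alpha(p,t)\mid\alpha\in M_k\}.\tag{2.5}$$

DEFINITION 2.3. An interval $[u,v]$, $u\le v$, is a *step of degree $i$ at $p$* if the transition $T_i(p,u')\to T_i(p,v')$ is nonzero whenever $u<u'\le v'<v$.

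Let $I=\{i_0,\dots,i_1\}$ be an interval of integers, and $s<t$. An *$I$-ladder at $p$ spanning $[s,t]$* is a sequence

$$s=u_{i_0}\le u_{i_0+1}\le\dots\le u_{i_1+1}=t\tag{2.6}$$

such that each $[u_i,u_{i+1}]$ is a step of degree $i$ at $p$. If $I$ is empty, there are no $I$-ladders.

Points are steps, and so are closed subintervals of steps. For a picture, suppose that $f_p$ is a Morse function on $\mathbb R^N$ and that $M_i=0$ for $i\neq k$. A maximal step of degree $i$ and positive length then goes from a critical value of index $i-1$ to one of index $i$. So a ladder is made of pairs of branches of $\mathcal Lf$, of increasing index, all lying over the same point $p$.

LEMMA 2.4. *Let $\varepsilon>0$, and let $p$ be close enough to $p_0$. If $[u,v]$ is a step of degree $i$ at one of these two points and $v-u>2\varepsilon$, then $[u+\varepsilon,v-\varepsilon]$ is a step of degree $i$ at the other. The set of $(p,u,v)$ such that $[u,v]$ is a step of degree $i$ at $p$ is closed.*

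*Proof.* By (2.3), the maps (1.5) pass to the groups $T_i$. The transition from $u'-\varepsilon$ to $v'+\varepsilon$ at either point thus factors through the transition from $u'$ to $v'$ at the other. This proves the first statement. The second follows because $\varepsilon$ is arbitrary. □

We shall use the following consequence of partitions of unity: an open subset of $\mathbb R^m\times\mathbb R$ whose vertical sections are nonempty intervals contains the graph of a continuous function.

LEMMA 2.5. *Let $p:\mathbb R^m\to X$ be continuous, $I=\{i_0,\dots,i_1\}$ and $s<t$. Suppose that no $I$-ladder at any $p(q)$ spans $[s,t]$. Then there are continuous functions $s=u_{i_0}<\dots<u_{i_1+1}<t$ on $\mathbb R^m$ such that the transitions*

$$T_i(p(q),u_i(q))\to T_i(p(q),u_{i+1}(q))\tag{2.7}$$

*vanish for all $q$ and all $i\in I$.*

*Proof.* For $u\in[s,t]$, let $g_i(q,u)$ be the largest $v\in[u,t]$ such that $[u,v]$ is a step of degree $i$ at $p(q)$. By Lemma 2.4 it exists and is upper semicontinuous in $(q,u)$. It is nondecreasing in $u$, because subintervals of steps are steps. The functions

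$$G_{i_1+1}(q,u)=u,\qquad G_i(q,u)=G_{i+1}(q,g_i(q,u))$$

are then also upper semicontinuous and nondecreasing in $u$, and $G_i(q,u)\ge u$. The hypothesis gives $G_{i_0}(q,s)<t$ for all $q$.

Suppose that a continuous $u_i$ has been found with $G_i(q,u_i(q))<t$. The set

$$\{(q,v)\mid g_i(q,u_i(q))<v<t,\ \ G_{i+1}(q,v)<t\}$$

is open, and its vertical sections are intervals. They are nonempty, since the inequality $G_{i+1}(q,v)<t$ holds at $v=g_i(q,u_i(q))$, hence slightly above. Let $u_{i+1}$ be a continuous function with graph in this set. Then $[u_i(q),u_{i+1}(q)]$ is not a step, so (2.7) factors through a zero map. The induction continues with $u_{i+1}$. □

**3. Sublevel sets and duality.** Let $B:X\to\mathbb R^m$ be a continuous linear surjection. We set $L=\operatorname{Ker}B$ and consider the problems

$$(\mathcal P)\quad\operatorname*{ext}_{w\in L}f(w),\qquad\qquad(\mathcal P^*)\quad\operatorname*{ext}_{q\in\mathbb R^m}\mathcal Lf(B^*q).$$

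The problems of the introduction correspond to $X=\mathbb R^n\times\mathbb R^m$ and $B(x,y)=y-Ax$, for then $B^*q=(-A^*q,q)$. Put

$$P=f|_L,\qquad D_\alpha(q)=c_\alpha(B^*q)\quad(\alpha\in M_k).\tag{3.1}$$

For $\alpha\ne0$, the $-D_\alpha$ are continuous branches of the dual objective. The sign is chosen so that primal and dual levels are to be compared directly.

The subspaces $\{\alpha\mid D_\alpha(q)<t\}$ are the stalks of a subsheaf of the constant sheaf $M_k$ on $\mathbb R^m$. Let $\mathcal E^t$ be the quotient sheaf. We define the *dual groups* by cohomology with compact supports:

$$H_r(D,t)=H_c^{m-r}(\mathbb R^m;\mathcal E^t).\tag{3.2}$$

They have transition maps, and hence ranks $\rho_r(D;s,t)$ and minimax values $\gamma_{r,l}(D)$.

When $\dim M_k=1$, there is a single function $D=D_\alpha$, and $\mathcal E^t$ is the constant sheaf on the closed set $\{D\ge t\}$. By Poincaré–Alexander duality, (3.2) is then $H_r(\mathbb R^m,\{D<t\})$, in agreement with (1.1). In general the definition uses the branches together with their labels $\alpha$.

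For each integer $j$, set

$$I_j^-=\{i\mid j\le i\le j+m,\ i\le k\},\qquad I_j^+=\{i\mid j\le i\le j+m,\ i>k\}.\tag{3.3}$$

Our main result is the following.

THEOREM 3.1. *Let $f$ be admissible and $B:X\to\mathbb R^m$ a continuous linear surjection. Let $k\ge0$ and $j$ be integers, $r=j+m-k$, and $s'<s\le t<t'$.*

(a) *We have*

$$\rho_j(P;s',t')\le\rho_r(D;s,t),\tag{3.4}$$

*unless at some point $B^*q$ there is an $I_j^-$-ladder spanning $[s',s]$ or an $I_j^+$-ladder spanning $[t,t']$.*

(b) *We have*

$$\rho_r(D;s',t')\le\rho_j(P;s,t),\tag{3.5}$$

*unless at some point $B^*q$ there is an $I_{j-1}^+$-ladder spanning $[s',s]$ or an $I_{j+1}^-$-ladder spanning $[t,t']$.*

(c) *Suppose that $T_i(B^*q,u)=0$ for all $q$, all $u$, and $j-1\le i\le j+m+1$. Then there are isomorphisms, compatible with transitions,*

$$H_j(P,u)\cong H_r(D,u),\qquad u\in\mathbb R.\tag{3.6}$$

The proof uses some standard sheaf theory [16, Chaps. II and III]. Let $\mathcal C$ be a chain complex of sheaves of $\mathbb K$-vector spaces on $\mathbb R^m$. Place $\mathcal C_i$ in cohomological degree $-i$, and denote by $\mathbf H_d(\mathcal C)$ the hypercohomology with compact supports in degree $m-d$. The groups $H_c^a$ of a sheaf vanish unless $0\le a\le m$, so $\mathcal C$ need not be bounded.

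(S1) $\mathbf H$ is invariant under quasi-isomorphisms, commutes with direct sums, and turns short exact sequences into long exact sequences.

(S2) If $Z$ is closed and $\mathbb K_Z$ is the constant sheaf on $Z$ extended by zero, then $\mathbf H_d(\mathbb K_Z)\cong H_d(\mathbb R^m,\mathbb R^m\setminus Z)$, naturally in $Z$.

(S3) There is a natural filtration $\mathbf H_d(\mathcal C)=F_{d-m}\supset\dots\supset F_{d+1}=0$. The quotient $F_i/F_{i+1}$ is naturally a subquotient of $H_c^{m-d+i}(\mathbb R^m;\mathcal H_i)$, where $\mathcal H_i$ is the $i$th homology sheaf of $\mathcal C$.

Let $S(X)$ be the singular chain complex of $X$. For a continuous function $u$ on $\mathbb R^m$ and a singular simplex $\sigma$ of $X$, the set

$$O_\sigma^u=\{q\mid f_{B^*q}<u(q)\text{ on the image of }\sigma\}$$

is open. The sheaves

$$\mathcal Q_i^u=\bigoplus_{\dim\sigma=i}\mathbb K_{\mathbb R^m\setminus O_\sigma^u}\tag{3.7}$$

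form a quotient complex of the constant complex $S(X)$. Its stalk at $q$ is the chain complex of the pair $(X,\{f_{B^*q}<u(q)\})$. For $u\le v$ there is a quotient map $\mathcal Q^u\to\mathcal Q^v$.

LEMMA 3.2. *For constant $t$, we have $\mathbf H_{j+m}(\mathcal Q^t)\cong H_j(P,t)$, compatibly with transitions.*

*Proof.* Since $f_{B^*q}(w)=f(w)-q\cdot Bw$ is affine in $q$, the set $O_\sigma^t$ is convex. By (S2), the summand of (3.7) indexed by $\sigma$ has $\mathbf H_*=0$ if $O_\sigma^t\ne\emptyset$. Otherwise it has $\mathbf H_0=\mathbb K$ and no other group.

It follows that $\mathbf H_*(\mathcal Q^t)$ is the homology of $S(X)/S^t$, where $S^t$ is spanned by the simplices lying in at least one of the open sets $\{f_{B^*q}<t\}$. The union of these sets is

$$W^t=X\setminus\{w\in L\mid P(w)\ge t\}.$$

By the theorem on small simplices [15, Prop. 2.21], $\mathbf H_*(\mathcal Q^t)\cong H_*(X,W^t)$. Writing $X\cong L\times\mathbb R^m$, we see that $(X,W^t)$ is the product of the pairs $(L,\{P<t\})$ and $(\mathbb R^m,\mathbb R^m\setminus0)$. The Künneth formula gives the result. □

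For $\alpha\in M_k$, the family $\alpha(B^*q,u(q))$ is a section of $\mathcal H_k(\mathcal Q^u)$. Let $\mathcal E^u$ be the subsheaf generated by these sections. For constant $u=t$, it is the sheaf $\mathcal E^t$ of (3.2).

Let $\mathcal R^u$ be the truncated complex

$$0\to\mathcal Q_k^u/\partial\mathcal Q_{k+1}^u\to\mathcal Q_{k-1}^u\to\dots\to\mathcal Q_0^u\to0.$$

It is a quotient of $\mathcal Q^u$. It contains as a subcomplex $\mathcal E^u[k]$, the sheaf $\mathcal E^u$ placed in degree $k$. We define $\mathcal C_\pm^u$ by the exact sequences

$$0\to\mathcal C_+^u\to\mathcal Q^u\to\mathcal R^u\to0,\qquad0\to\mathcal E^u[k]\to\mathcal R^u\to\mathcal C_-^u\to0,\tag{3.8}$$

which are natural in $u$. The stalk of $\mathcal H_i(\mathcal C_+^u)$ at $q$ is $T_i(B^*q,u(q))$ for $i>k$, and zero otherwise. The same holds for $\mathcal C_-^u$, with $i\le k$ in place of $i>k$.

LEMMA 3.3. *Choose a sign, and let $s<t$. If no $I_j^\pm$-ladder at any $B^*q$ spans $[s,t]$, then the map $\mathbf H_{j+m}(\mathcal C_\pm^s)\to\mathbf H_{j+m}(\mathcal C_\pm^t)$ is zero.*

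*Proof.* In the filtration (S3) of $\mathbf H_{j+m}(\mathcal C_\pm^u)$, the quotient $F_i/F_{i+1}$ vanishes unless $i\in I_j^\pm$. If this set is empty, the groups are zero.

Otherwise, write $I_j^\pm=\{i_0,\dots,i_1\}$, so that $F_{i_0}$ is the whole group and $F_{i_1+1}=0$. Take the functions $u_i$ of Lemma 2.5. The morphism $\mathcal C_\pm^{u_i}\to\mathcal C_\pm^{u_{i+1}}$ is zero on every stalk of $\mathcal H_i$, hence on the sheaf $\mathcal H_i$. By (S3), it sends $F_i$ into $F_{i+1}$. The composite from $u_{i_0}=s$ to $u_{i_1+1}$ thus induces zero on $\mathbf H_{j+m}$. Since $u_{i_1+1}<t$, the result follows. □

*Proof of Theorem 3.1.* Put $d=j+m$ and $V^u=\mathbf H_d(\mathcal R^u)$. By (3.2) and Lemma 3.2, the sequences (3.8) give exact sequences, natural in $u\in\mathbb R$:

$$\mathbf H_d(\mathcal C_+^u)\to H_j(P,u)\to V^u\to\mathbf H_{d-1}(\mathcal C_+^u),\tag{3.9}$$

$$\mathbf H_{d+1}(\mathcal C_-^u)\to H_r(D,u)\to V^u\to\mathbf H_d(\mathcal C_-^u).\tag{3.10}$$

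Suppose that neither of the ladders in (a) exists. By Lemma 3.3 and the left half of (3.9), the kernel of $H_j(P,t)\to V^t$ is sent to zero in $H_j(P,t')$. Hence

$$\rho_j(P;s',t')\le\operatorname{rank}(H_j(P,s')\to V^t)\le\operatorname{rank}(V^{s'}\to V^t).$$

By Lemma 3.3 and the right half of (3.10), the image of $V^{s'}$ in $V^s$ lies in the image of $H_r(D,s)$. Hence

$$\operatorname{rank}(V^{s'}\to V^t)\le\operatorname{rank}(H_r(D,s)\to V^t)\le\rho_r(D;s,t).$$

This proves (a).

For (b), exchange the roles of $P$ and $D$. On $[t,t']$ we now use the left half of (3.10), which involves $I_{j+1}^-$. On $[s',s]$ we use the right half of (3.9), which involves $I_{j-1}^+$.

Under the hypothesis of (c), the outer terms of (3.9) and (3.10) vanish by (S3), and both groups in (3.6) are isomorphic to $V^u$. □

Let $\lambda(I)$ be the supremum of the lengths of the intervals spanned by $I$-ladders at points $B^*q$, with $\lambda(I)=0$ if there are none.

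COROLLARY 3.4. *Assume that $\lambda$ is finite on the four sets of degrees occurring in Theorem 3.1(a), (b). Then, for all $l\ge1$,*

$$\gamma_{r,l}(D)-\lambda(I_{j+1}^-)\le\gamma_{j,l}(P)\le\gamma_{r,l}(D)+\lambda(I_j^+).\tag{3.11}$$

*If moreover $\gamma_{r,l}(D)$ is finite and $P$ satisfies the Palais–Smale condition, then $(\mathcal P)$ has a solution with value $\gamma_{j,l}(P)$.*

*Proof.* Take $t'<\gamma_{j,l}(P)$, $t<t'-\lambda(I_j^+)$, $s\le t$ and $s'<s-\lambda(I_j^-)$. By (3.4), $\rho_r(D;s,t)\ge\rho_j(P;s',t')\ge l$. So $\gamma_{r,l}(D)\ge t$, which gives the second inequality. The first follows in the same way from (3.5). The last statement follows from (M1). □

We now come to two situations where the ladders can be controlled directly. In the first, the duality is exact although the transform may have any number of branches.

COROLLARY 3.5. *Let $f$ be a $C^\infty$ function on $\mathbb R^N$ with proper gradient. Assume that $f''(w)$ has exactly $k$ negative eigenvalues whenever it is invertible. Then (3.6) holds for every $B$ and every $j$. The dimension of $M_k$ is the number of solutions of $f'(w)=p$, for any regular value $p$ of $f'$.*

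*Proof.* If $p$ is a regular value, the Morse complex of $f_p$ lies in degree $k$. By (M2) and Proposition 2.1, $M_k$ has the stated dimension and maps onto each $H_k(f_p,t)$, while the other groups vanish. So $T_*(p,\cdot)=0$.

Regular values are dense by Sard's theorem. For arbitrary $p$ and $\varepsilon>0$, the transition $T_i(p,t-2\varepsilon)\to T_i(p,t)$ therefore factors through a zero group, by (1.5) and (2.3). Every class comes from a lower level, so $T_i(p,t)=0$. Now apply Theorem 3.1(c). □

For example, take $X=\mathbb C^k$ and $f=\operatorname{Re}(w_1^d+\dots+w_k^d+g)$, where $d\ge2$ and $g$ is a complex polynomial of degree less than $d$. The gradient is proper. Multiplication by $\sqrt{-1}$ changes the sign of the Hessian form, so its index is $k$ whenever it is nondegenerate. The corollary applies to every real subspace $L$, and the Legendre transform has $(d-1)^k$ sheets.

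In the second situation, no assumption is made on the Hessian. We agree that the empty set has diameter zero.

THEOREM 3.6. *Let $f$ be admissible and $0\le\delta<\infty$.*

(a) *If $X=\mathbb R^N$ and $\operatorname{diam}\mathcal Lf(p)\le\delta$ for all $p$, then $f$ is of type $k$ for some $k$.*

(b) *If $f$ is of type $k$ and $\operatorname{diam}\mathcal Lf(B^*q)\le\delta$ for all $q$, then, with $r=j+m-k$,*

$$\rho_j(P;s-\varepsilon,t+\varepsilon)\le\rho_r(D;s,t),\qquad\rho_r(D;s-\varepsilon,t+\varepsilon)\le\rho_j(P;s,t)\tag{3.12}$$

*for all $j$, all $s\le t$ and all $\varepsilon>\delta$. Moreover, (3.11) holds with both errors replaced by $\delta$. If $\delta=0$, then (3.6) holds.*

*Proof.* We begin with (b). Let $z_-\le z_+$ be the extreme critical values of $f_{B^*q}$. The groups $T_*(B^*q,t)$ vanish for $t>z_+$ by (M1), and for $t<z_-$ by Proposition 2.1. They also vanish for $t=z_-$, since classes come from lower levels. So every ladder at $B^*q$ lies in $[z_-,z_+]$, and has length at most $\delta$. If $\delta=0$, all these groups are zero. The assertions follow from Theorem 3.1 and Corollary 3.4.

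For (a), take $B=\mathrm{Id}$, so that $m=N$ and $L=\{0\}$. Set $V^t=\mathbf H_*(\mathcal Q^t)$. By Lemma 3.2, $V^t$ has total dimension one for $t\le f(0)$, and the transitions in this range are isomorphisms.

Fix $\varepsilon>\delta$. The pairs $(p,a)$ such that all critical values of $f_p$ lie strictly between $a$ and $a+\varepsilon$ form an open set, whose vertical sections are nonempty intervals. Let $u$ be a continuous function with graph in this set.

By Proposition 2.1, the homology sheaves of $\mathcal Q^u$ are constant, with stalks $M_i$. They vanish unless $0\le i\le N$. Constant sheaves of vector spaces on $\mathbb R^N$ have no higher Ext groups between them, so $\mathcal Q^u$ is isomorphic in the derived category to the direct sum of its homology sheaves, each in its degree.

Let $Z_t=\{u\ge t\}$, and denote restriction to $Z_t$, followed by extension by zero, by a subscript. All maps of complexes below are quotient maps between quotients of the constant complex $S(X)$, so the diagrams which they form commute. By (M1), the map $\mathcal Q^t_{Z_t}\to\mathcal Q^u_{Z_t}$ is a quasi-isomorphism. By (S2), we obtain, compatibly with transitions,

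$$W^t:=\mathbf H_*(\mathcal Q^t_{Z_t})\cong M_*\otimes H_*(u,t).\tag{3.13}$$

Outside $Z_t$, all critical values are below $t+\varepsilon$. Hence $\mathcal Q^{t+\varepsilon}\to\mathcal Q^{t+\varepsilon}_{Z_t}$ is also a quasi-isomorphism. Restriction and transition therefore give maps

$$V^t\to W^t\to V^{t+\varepsilon}\to W^{t+\varepsilon}\to V^{t+2\varepsilon},$$

in which the composite of two consecutive arrows is a transition.

Take $t+2\varepsilon\le f(0)$. The map $W^t\to W^{t+\varepsilon}$ factors through a space of dimension one, and a nonzero map factors through it. Its rank is thus exactly one. By (3.13),

$$\Big(\sum_i\dim M_i\Big)\Big(\sum_i\rho_i(u;t,t+\varepsilon)\Big)=1,$$

so $\sum_i\dim M_i=1$. □

If $f$ is of type $k\ge1$, every $f_p$ is unbounded below, so the Fenchel dual carries no information. The function $D$, on the other hand, can have arbitrarily complicated sublevel sets. For any smooth $g$ on $\mathbb R^m$, the function $f(x,y)=g(x)-x\cdot y$ has a diffeomorphism as its gradient, and $A=0$ gives $D(q)=g(-q)$.

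**4. Applications.** For a sum of many functions in separate variables, the diameters of the Legendre transforms add up. The lengths of the steps do not.

PROPOSITION 4.1. *For $1\le\nu\le n$, let $f_\nu$ be a $C^\infty$ function on $\mathbb R^{N_\nu}$ with proper gradient, of type $k_\nu$, with minimax branch $-c_\nu$. Assume that all steps of each $f_\nu$ have length at most $\delta$. Then $f(w)=\sum f_\nu(w_\nu)$ is of type $k=\sum k_\nu$, with $c(p)=\sum c_\nu(p_\nu)$, and its steps have length at most $\delta$.*

*Consequently, (3.12) holds for every $B$ and all $\varepsilon>(m+1)\delta$. If $r=j+m-k$ satisfies $0\le r\le m$, then*

$$\gamma_{r,l}(D)-(m-r)\delta\le\gamma_{j,l}(P)\le\gamma_{r,l}(D)+r\delta.\tag{4.1}$$

*Proof.* The gradient of $f$ is proper. Let $p=(p_\nu)$ be a regular value. By Barannikov's normal form [5], a finite filtered complex over a field is a filtered direct sum of single generators with zero boundary and of pairs $(x,x')$ with $\partial x=x'$. Call the difference of the levels of $x$ and $x'$ the length of the pair.

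Apply this to the Morse complex of $(f_\nu)_{p_\nu}$. By (M2) and Proposition 2.1, there is exactly one single generator, of degree $k_\nu$ and level $c_\nu(p_\nu)$. A pair contributes to $T_*(p_\nu,t)$ exactly when $t$ is above the level of $x'$ and at most that of $x$. The steps of positive length are thus the subintervals of the intervals defined by the pairs, and all pairs have length at most $\delta$.

The tensor product of a pair with a single generator is a pair of the same length. If $(x,x')$ is no longer than $(y,y')$, their tensor product splits into the pairs

$$(x\otimes y,\ x'\otimes y\pm x\otimes y'),\qquad(x\otimes y',\ x'\otimes y'),$$

both of the same length as $(x,x')$. So the complex of $f_p$ has one single generator, of degree $k$ and level $\sum c_\nu(p_\nu)$, and its pairs have length at most $\delta$.

This proves the first assertion at regular values. It extends to all $p$ by density, using Proposition 2.1 and Lemma 2.4. It follows that $\lambda(I)\le\delta\operatorname{card}I$. The sets (3.3) have at most $m+1$ elements. For $0\le r\le m$, the sets $I_j^+$ and $I_{j+1}^-$ have $r$ and $m-r$ elements respectively. □

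PROPOSITION 4.2. *Let $0\le r\le m$ and $j\ge0$. Each of the two inequalities (4.1), with $l=1$ and $\delta=1$, is an equality between finite numbers for some polynomial $f$ as in Proposition 4.1. The corresponding inequality (3.11) is then an equality as well.*

*Proof.* Let $\varphi(y)=(y^2-1)^2$, and let $\varphi^*$ be its Fenchel conjugate. By Proposition 2.2, the functions $\varphi$ and $-\varphi$ are of types $0$ and $1$. Their functions $c$ are $-\varphi^*$ and $\varphi^*$.

At a regular value, the Morse complex of either function has at most one pair. Its length is the difference between the local maximum and the higher local minimum of some $\varphi_p$. Since $\varphi_p$ exceeds its convex envelope by at most $1$, and the local maximum lies between the two minima, this length is at most $1$. By Lemma 2.4, all steps of $\pm\varphi$ have length at most $1$. The functions $\pm y^2$ have no steps of positive length.

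Let $Q(x)$ be a sum of terms $\pm x_\nu^2$ with exactly $j$ minus signs. Take $B(x,y)=y\in\mathbb R^m$, and consider

$$f^+=Q(x)+\sum_{\nu\le r}\varphi(y_\nu)-\sum_{\nu>r}y_\nu^2,\qquad f^-=Q(x)+\sum_{\nu\le r}y_\nu^2-\sum_{\nu>r}\varphi(y_\nu).$$

Both are of type $j+m-r$. The primal functions are $Q+r$ and $Q-(m-r)$, so $\gamma_{j,1}(P)$ equals $r$ and $-(m-r)$ respectively.

In both cases $D(q',q'')=\psi_2(q'')-\psi_1(q')$, where $q'\in\mathbb R^r$ and the $\psi_i$ are convex and coercive, with minimum $0$ at the origin. Contracting $q''$ to $0$ gives

$$H_*(D,t)\cong H_*(\mathbb R^r,\mathbb R^r\setminus\{\psi_1\le-t\}).$$

The set $\{\psi_1\le-t\}$ is compact, convex and nonempty for $t\le0$, and empty for $t>0$. Hence $\gamma_{r,1}(D)=0$, which gives equality in (4.1). The bounds (3.11) are at least as strong, so they are attained too. □

Each step has length at most $1$ in these examples, so all the degrees allowed in (3.11) are needed.

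We end with a problem in the calculus of variations. Let $\Omega\subset\mathbb R^n$ be open and bounded. Suppose that $\mu$ is not a Dirichlet eigenvalue of $-\Delta$, and that $k$ eigenvalues, counted with multiplicity, lie below it. Let $F(\omega,\xi)$ be measurable in $\omega$ and $C^1$ in $\xi$, with $F(\omega,0)=0$. Assume that $F'_\xi$ is bounded, and Lipschitz in $\xi$ uniformly in $\omega$. Given linearly independent $a_1,\dots,a_m\in L^2(\Omega)$, consider

$$(\mathcal P)\qquad\begin{gathered}\operatorname{ext}\ f(x)=\int_\Omega\Big[\tfrac12|\operatorname{grad}x|^2-\tfrac\mu2x^2+F(\omega,x)\Big]d\omega,\\ x\in H_0^1(\Omega),\qquad\int_\Omega a_\nu x\,d\omega=0\quad(1\le\nu\le m).\end{gathered}$$

The branches of the dual correspond to the solutions of

$$-\Delta x-\mu x+F'_\xi(\omega,x)=\sum q_\nu a_\nu,\qquad x\in H_0^1(\Omega).\tag{4.2}$$

Write $f(x)=\frac12Jx\cdot x+\Gamma(x)$, where $\Gamma(x)=\int_\Omega F(\omega,x)\,d\omega$ and $H_0^1$ carries the Dirichlet scalar product. Set $\kappa=\sup|\Gamma'|$.

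PROPOSITION 4.3. *The function $f$ is admissible and of type $k$. The conclusions of Theorem 3.6(b) hold with $\delta=3\kappa^2\|J^{-1}\|$, whatever the number $m$ and the functions $a_\nu$.*

*Proof.* The operator $J$ is invertible, and $\Gamma'$ is Lipschitz with relatively compact range. So $f$ is admissible. For the spectral splitting of $J$, we have

$$f'(x)\cdot(x_+-x_-)\ge|x|^2/\|J^{-1}\|-\kappa|x|,$$

and Proposition 2.2 applies.

A critical point of $f_p$ has the form $x=J^{-1}p+e$, with $|Je|\le\kappa$. Its value is

$$f_p(x)=-\tfrac12J^{-1}p\cdot p+\tfrac12Je\cdot e+\Gamma(J^{-1}p+e).$$

This differs from $-\frac12J^{-1}p\cdot p+\Gamma(J^{-1}p)$ by at most $\frac32\kappa^2\|J^{-1}\|$. Hence $\operatorname{diam}\mathcal Lf(p)\le\delta$. □

The quadratic part may be degenerate on the constraint space. The inequalities (3.12) hold even when $P$ fails the Palais–Smale condition.

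**5. Comments.** Ekeland's theorem [11] holds for arbitrary subsets of $\mathbb R^N\times\mathbb R^N\times\mathbb R$, and his variational version allows infinitely many dual variables. The stronger conclusions obtained here require an admissible function and a finite-dimensional dual.

When $f'$ is a diffeomorphism of $\mathbb R^N$, the isomorphism (3.6) should be regarded as known. It comes from the Morse lemma with parameters and the Thom isomorphism, as in the theory of generating functions [24]. For Toland's duality [21] between differences of convex functions, Zhang [25] proves that primal and dual sublevel sets are homotopy equivalent. That result is not contained in ours. In both cases the dual is single-valued. To my knowledge, Theorem 3.1 and its consequences for multivalued transforms are new.

Minimax selection of a branch is due to Chaperon [10] and Sikorav; see also Viterbo [24]. Limouzineau [17] applied it to the Legendre transform and studied its relation to sums and convolutions. The spaces $M_i$ are the critical groups at infinity of Bartsch and Li [6]. For real parts of holomorphic functions, their filtration by the $c_\alpha$ is the familiar one by Lefschetz thimbles. Guerra and Tione [13] proved that critical groups are locally constant when the gradient is locally injective. This is a local relative of Proposition 2.1 and Theorem 3.6(a).

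Lemma 3.2 is not new in substance. It is an instance of the sheaf-theoretic Fourier transform of Tamarkin [20], which Vichery [23] interpreted as a nonconvex Legendre transform. The shift of degree caused by a Lagrange multiplier is studied in [19]. Agrachev and Lerario [3] computed the homology of sets defined by quadratic inequalities from the space of multipliers. Agrachev [2] proposed a "Lagrange multipliers rule in the large" along these lines.

The idea of killing a persistent class one degree at a time comes from the approximate nerve theorems of Govc and Skraba [12] and of Cavanna and Sheehy [8]. A version for sheaves, with a factor depending on the dimension, is used by Guillermou and Viterbo [14]. In Lemma 2.5 the intermediate levels depend on $q$. This is what places the whole ladder over one multiplier and keeps the dimension out of Theorem 3.6(b).

The estimate (4.1) is a counterpart, for minimax values of indefinite problems, of the bound of Aubin and Ekeland [4] on the duality gap of separable problems. That bound was refined by Udell and Boyd [22] and by Bi and Tang [7]. Those results concern the minimum and the Fenchel dual, and they allow nonsmooth data. The rule for tensor products used in Proposition 4.1 is known; see [18].
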